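\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{col}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\mainmatter
\title{On the sharp mixing threshold in pairwise Markov random fields with quadratic interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the sharp mixing threshold for quadratic interaction}
\institute{}
\maketitle

\begin{abstract}
We study the pairwise Markov random field with values $1,\dots,m$ and interaction $(x-y)^2$. It models ordinal attributes in social networks, as well as an interface between two walls. First, we locate its mixing threshold for large $m$. For every maximum degree $\Delta\geq3$, the threshold is at inverse temperature
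$$\beta=(1+o(1))\,\frac{2\pi(\Delta-1)}{\Delta(\Delta-2)\,m}.$$
Below it the Glauber dynamics mixes in $O(n\ln n)$ steps on all graphs. Above it the dynamics needs exponential time on almost all regular graphs. Then we show that on $\Z^d$, $d\geq3$, phase coexistence sets in at $\beta=(2\pi+o(1)){\sf G}_d/m$, where ${\sf G}_d$ is the lattice Green function at the origin.
\end{abstract}

\section{Introduction}

Many attributes of the members of a network, such as age or school grade, are ordered and take many values. A simple model for them gives each edge an energy equal to the squared difference of the values at its ends. In statistical physics this is the discrete Gaussian model between a floor and a ceiling \cite{BEF,MP}.

Our starting point is the work of Avrachenkov, Iskhakov and Mironov \cite{AIM}, who use this field to generate synthetic social networks. For $m$ values and maximum degree $\Delta$, they prove that the Glauber dynamics mixes rapidly when
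$$\beta<\frac1{2(m-1)}\ln\Big(1+\frac1{\Delta m}\Big)\approx\frac1{2\Delta m^2}.$$
Their simulations stay fast far beyond this bound, and they ask for a tighter estimate. The other explicit high temperature conditions known to us, such as \cite[Theorem~1.1]{MP}, also have order $1/(\Delta m^2)$.

Here we show that the true order is $1/(\Delta m)$, and we find the exact constant for every $\Delta\geq3$ and for every lattice $\Z^d$, $d\geq 3$. The constant comes from a competition between two exponentially small effects. Locally the field looks like a Gaussian free field of variance $\tau^2=g/(2\beta)$, where $g$ is the diagonal value of the Green function. The two ends of the range push it towards the middle with strength $e^{-m^2/(8\tau^2)}$. The integers attract its average with strength $e^{-2\pi^2\tau^2}$. These are equal when $\beta m=2\pi g$. The main difficulty is to prove that the first effect controls the second on an arbitrary graph and in an arbitrary external field.

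Sharp or asymptotically sharp mixing thresholds on bounded degree graphs are known for the Ising model \cite{MS}, for the ferromagnetic Potts model (see \cite{BGP,BGPZ}), and for colourings and the antiferromagnetic Potts model of large degree \cite{Boban}. In these models all values play the same role, so neither of the above effects is present.

Each of the two effects has been studied on $\Z^d$. Walls give the real-valued free field a small mass \cite{McS,BEF,Sak}, and the integer-valued field without walls is rigid at all temperatures for $d\geq3$ \cite{GM,BEF}. For our model, Mihailescu and Peled \cite{MP} recently proved that the Gibbs measure is unique at all temperatures when $m$ is odd and there is no external field. For even $m$ they note that coexistence is to be expected at low temperature. Our second theorem says where it begins.

\section{Model}

Let $G=(V,E)$ be a graph with $n$ vertices and degrees at most $\Delta$. Its Laplacian $L$ is given by $\sigma^TL\sigma=\sum_{\{v,v'\}\in E}(\sigma_v-\sigma_{v'})^2$. For $\beta>0$ and an \textit{external field} $h\in\R^V$, the \textit{Gibbs distribution} is
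$$\nu(\sigma)=Z^{-1}\exp(-\beta\sigma^TL\sigma+h\cdot\sigma),\qquad\sigma\in\prod_{v\in V}I_v.$$
Here the $I_v\subseteq\{1,\dots,m\}$ are nonempty intervals of integers. They can describe attributes which are fully or partly observed. Unless we say otherwise, $h=0$ and $I_v=\{1,\dots,m\}$, which is the quadratic model of \cite{AIM}.

One step of the \textit{Glauber dynamics} picks a uniform vertex $v$ and resamples $\sigma_v$ from $\nu$ given the remaining values $\sigma_{-v}$. The \textit{mixing time} $t_{mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\nu$ from the worst initial configuration.

The diagonal values of $L^{-1}$ on the $\Delta$-regular tree and on $\Z^d$ are
$$g_\Delta=\frac{\Delta-1}{\Delta(\Delta-2)},\qquad{\sf G}_d=\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,dk}{2\sum_i(1-\cos k_i)}.$$
On a finite graph their role is played by
$$g(G,\kappa)=\min\Big\{q^T(L+\kappa\Delta I)^{-1}q\ :\ q\in\Z^V,\ \sum_vq_v\neq0\Big\},\qquad0<\kappa<1.$$

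We write $\bar\sigma=n^{-1}\sum_v\sigma_v$, and $\one$ for the vector of ones. The sign $\preceq$ compares quadratic forms, while $\leq$ compares vectors and matrices entrywise. Finally, $\Ent f=\E f\ln f-\E f\ln\E f$, and
$$\vartheta_s(y)=\frac1{\sqrt{2\pi s}}\sum_{k\in\Z}e^{-(k-y)^2/(2s)}=\sum_{k\in\Z}e^{-2\pi^2sk^2}e^{2\pi iky}.$$

\section{Preliminaries}

We begin with four known results. For the first, see \cite{CMT} and \cite[Chapter~7]{LPW}.

\begin{Lemma}\label{mix}
(a) Suppose that $\ln(1/\min\nu)\leq H$, where $H\geq1$, and that for all $f\geq0$
\begin{equation}\label{AT}
\Ent_\nu f\leq K\sum_v\E_\nu\Ent(f\mid\sigma_{-v}).
\end{equation}
Then $t_{mix}\leq\lceil Kn\ln(8H)\rceil$. Product measures satisfy (\ref{AT}) with $K=1$.

(b) For every $t\in(1,m)$,
$$t_{mix}\geq\frac{\min\{\nu(\bar\sigma<t),\nu(\bar\sigma>t)\}}{4\,\nu(|\bar\sigma-t|\leq m/n)}.$$
\end{Lemma}

\begin{Lemma}\label{convex}
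Let $Y$ have density $e^{-U}$ with $\nabla^2U\succeq\lambda I$, $\lambda>0$. Then $\Cov Y\preceq\lambda^{-1}I$, and for smooth $F$ (positive in the first inequality)
$$\Ent F(Y)\leq\frac1{2\lambda}\E\frac{|\nabla F|^2}{F},\qquad\E|F-\E F|\leq\frac2{\sqrt\lambda}\E|\nabla F|.$$
\end{Lemma}
The first two claims are the Brascamp--Lieb and Bakry--\'Emery inequalities. The third follows from its Gaussian case and Caffarelli's contraction theorem. See \cite{BGL}.

Next is the tree formula of Brydges and Kennedy \cite{BK}, in the form of \cite{AR}.

\begin{Lemma}\label{tree}
Let $(X_1,\dots,X_N)$ be centred Gaussian with covariance $(a_{jl})$. The joint cumulant of $e^{iX_1},\dots,e^{iX_N}$ equals
$$\sum_T\prod_{\{j,l\}\in T}(-a_{jl})\int_{[0,1]^T}\exp\Big(-\frac12\sum_{j,l}x_{jl}a_{jl}\Big)dx.$$
Here $T$ runs over the trees on $\{1,\dots,N\}$, $x_{jj}=1$, and $x_{jl}$ is the minimum of the edge variables $x_e$ along the path from $j$ to $l$ in $T$.
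\end{Lemma}

The fourth result is Gaussian domination \cite{FSS}.

\begin{Lemma}\label{GD}
Let $G$ be the torus $(\Z/N\Z)^d$ with $N\geq4$ even, and let the field be constant. Then $\E_\nu e^{f\cdot\sigma}\leq\exp(f^TL^+f/(4\beta))$ for all $f\perp\one$, where $L^+$ is the pseudoinverse of $L$.
\end{Lemma}

The remaining three lemmas are not new either, but their proofs are short and we include them. The first is due to Regev and Stephens-Davidowitz \cite{RS}. For a positive definite matrix $\Sigma$ put
$$\Phi_\Sigma(x)=\frac{\sum_qe^{-2\pi^2q^T\Sigma q}\cos(2\pi q\cdot x)}{\sum_qe^{-2\pi^2q^T\Sigma q}}
=\frac{\sum_\sigma e^{-(\sigma-x)^T\Sigma^{-1}(\sigma-x)/2}}{\sum_\sigma e^{-\sigma^T\Sigma^{-1}\sigma/2}}\in(0,1].$$
The sums run over integer vectors, and the second equality is Poisson summation.

\begin{Lemma}\label{mono}
If $\Sigma\preceq\Sigma'$, then $\Phi_\Sigma(x)\leq\Phi_{\Sigma'}(x)$.
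\end{Lemma}
\begin{proof}
Let $q,q'$ be independent with weights $e^{-2\pi^2q^T\Sigma q}$, and let $q_\pm=q\pm q'$. The derivative of $\Phi_\Sigma(x)$ in the direction $aa^T$ is
$$-2\pi^2\Cov\big((a\cdot q)^2,\cos2\pi q\cdot x\big)=2\pi^2\,\E\prod_\pm(a\cdot q_\pm)\sin(\pi q_\pm\cdot x).$$
Given their common class modulo 2, the vectors $q_\pm$ are independent and identically distributed. So the derivative is nonnegative. \hfill$\Box$
\end{proof}

The second is the two-scale argument of \cite{BB,CE}.

\begin{Lemma}\label{two}
Let $\sigma$ take finitely many values, and let its law given $Y=y$ be $\nu^y(\sigma)\propto\nu^0(\sigma)e^{y\cdot\sigma}$. Suppose that $Y$ is as in Lemma~\ref{convex} and that $\Cov_{\nu^y}\sigma\preceq aI$ for all $y$. Then $\Ent f(\sigma)\leq(1+a/\lambda)\,\E\Ent(f\mid Y)$.
\end{Lemma}
\begin{proof}
Put $F(y)=\E_{\nu^y}f$. Then $\nabla F/F$ is the difference between the means of $f\nu^y/F$ and $\nu^y$. The covariance bound gives $\ln\E_{\nu^y}e^{x\cdot(\sigma-\E_{\nu^y}\sigma)}\leq a|x|^2/2$. By the variational formula for entropy, $|\nabla F|^2/F\leq2a\Ent_{\nu^y}f$. Now apply Lemma~\ref{convex} to the last term of $\Ent f=\E\Ent(f\mid Y)+\Ent F(Y)$. \hfill$\Box$
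\end{proof}

\begin{Lemma}\label{trunc}
Conditioning the law proportional to $e^{-(k-y)^2/(2s)}$, $k\in\Z$, on a finite interval does not increase its variance.
\end{Lemma}
\begin{proof}
It suffices to remove one endpoint from a log-concave variable $X$ on $\{0,\dots,J\}$, and then to iterate and pass to the limit. Let $p=\mathbb P(X=0)$, let $Y$ be $X$ conditioned on $X\geq1$, and let $a=\E Y$. By log-concavity the hazard rate of $X$ is nondecreasing. Hence $a\leq1/p$ and $\E(Y-k\mid Y>k)\leq a$. Therefore $\E Y(Y+1)/2=\sum_{k\geq0}\E(Y-k)_+\leq a^2$, and so $\Var Y\leq a^2-a\leq(1-p)a^2$. Thus $\Var X=(1-p)\Var Y+p(1-p)a^2\geq\Var Y$. \hfill$\Box$
\end{proof}

\section{Main results}

Our first theorem determines the threshold for graphs of bounded degree. Throughout, $0<\varepsilon<1$.

\begin{Theorem}\label{main}
Let $\Delta\geq3$.

(a) If $m\geq m_0(\varepsilon)$ and $\beta\leq(1-\varepsilon)2\pi g_\Delta/m$, then for every graph with degrees at most $\Delta$, every field $h$ and all intervals $I_v$,
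$$t_{mix}\leq\Big\lceil(\beta\Delta)^{-5}e^{\pi m/2}\,n\ln\big(8nm(m+\|h\|_\infty)\big)\Big\rceil.$$

(b) If $m\geq m_1(\varepsilon,\Delta)$ and $\beta\geq(1+\varepsilon)2\pi g_\Delta/m$, then there is $c>0$ such that, for $h=0$, a uniformly random $\Delta$-regular graph has $t_{mix}\geq e^{cn}$ with probability tending to one.
\end{Theorem}

The second theorem concerns the lattice with a constant field.

\begin{Theorem}\label{lattice}
Let $d\geq3$ and $m\geq m_2(\varepsilon,d)$.

(a) If $\beta\leq(1-\varepsilon)2\pi{\sf G}_d/m$, then for every constant field the Gibbs measure on $\Z^d$ is unique, and $t_{mix}=O(n\ln n)$ on the tori $(\Z/N\Z)^d$.

(b) If $\beta\geq(1+\varepsilon)2\pi{\sf G}_d/m$, then for some constant field there are several Gibbs measures on $\Z^d$. There is also $c>0$ such that every torus of large even side $N$ has $t_{mix}\geq\exp(cN^{d-2})$ for some constant field. If $m$ is even, all these fields can be taken to be zero.
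\end{Theorem}

For example, on $\Z^3$ with even $m$ the symmetry $\sigma\mapsto m+1-\sigma$ breaks at $\beta\sim2\pi{\sf G}_3/m\approx1.588/m$. For odd $m$ a field is necessary in part (b), by \cite{MP}.

Both parts (a) come from one criterion, which applies to any graph.

\begin{Theorem}\label{general}
For $\varepsilon,\kappa\in(0,1)$ there is $b_0\in(0,1)$ with the following property. Let $g=g(G,\kappa)$, and suppose that
$$\beta\Delta\leq b_0,\qquad\beta m\leq(1-\varepsilon)2\pi g.$$
Then for all fields and intervals, (\ref{AT}) holds with
$$K=(\beta\Delta)^{-5}\exp\Big((1+\varepsilon)\frac{\beta m^2}{4g}\Big)\leq(\beta\Delta)^{-5}e^{\pi m/2},$$
and $\Cov_\nu\sigma\preceq K(\beta\kappa\Delta)^{-1}I$.
\end{Theorem}

\subsection{Rapid mixing: proof of Theorem~\ref{general}}

Put
$$\theta=\frac\varepsilon5,\quad\gamma=\frac{\theta\kappa}3,\quad s=\frac\theta{6\beta\Delta},\quad\alpha=\frac\gamma s=2\beta\kappa\Delta,\quad A=\frac{\beta m^2}{4g},\quad B=\frac{\pi^2g}\beta.$$
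The quantities $e^{-A}$ and $e^{-B}$ are the two competing effects from the Introduction. In this subsection, positive constants $c,C$ depend only on $\varepsilon$ and $\kappa$. By the choice of $b_0$ we may assume that $s$ exceeds any such constant. Since $1/3\leq g\Delta\leq1/\kappa$ and $A\leq(1-\varepsilon)B$, we have
\begin{equation}\label{AB}
cs\leq B\leq Cs,\qquad(1+3\theta)A\leq(1-2\theta)B.
\end{equation}

Consider the distribution $\tilde\nu(\sigma)\propto\nu(\sigma)e^{-\alpha|\sigma|^2/2}$. For real-valued spins without walls, the rows of its covariance matrix would sum to exactly $1/\alpha$. The heart of the proof is that in our model they sum to slightly less.

\begin{Lemma}\label{key}
For all fields, all intervals and all $v\in V$,
$$r_v:=1-\alpha\sum_{v'}\Cov_{\tilde\nu}(\sigma_v,\sigma_{v'})\geq\delta:=c\,s^{-9/2}e^{-(1+\varepsilon)A}.$$
\end{Lemma}

\begin{proof}
\textit{Step 1: smoothing.} We pass to a continuous field, as in \cite{BB,BPR}. Let
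$$P=I-\frac\theta{3\Delta}(L+\kappa\Delta I),\qquad b=sh,\qquad\Gamma=sP(I-P)^{-1}.$$
The matrix $P$ has nonnegative entries, $P\one=(1-\gamma)\one$, and $P\succeq(1-\theta)I$. Hence $\Gamma=(2\beta)^{-1}P(L+\kappa\Delta I)^{-1}$ has nonnegative entries and row sums at most $s/\gamma$, and
\begin{equation}\label{energy}
q^T\Gamma q\geq(1-\theta)\frac g{2\beta}\qquad\text{for }q\in\Z^V\text{ with }\sum_vq_v\neq0.
\end{equation}

We have $\tilde\nu(\sigma)\propto\exp(-\sigma^T(I-P)\sigma/(2s)+b\cdot\sigma/s)$. Given $\sigma\sim\tilde\nu$, let $y$ be Gaussian with mean $P\sigma+b$ and covariance $sP$. Given $y$, the values $\sigma_v$ are then independent, with weights $e^{-(k-y_v)^2/(2s)}$ on $I_v$. Denote their means by $\mu_v(y_v)$. With $\Z$ in place of $I_v$ the mean would be
$$\mu_\infty(y)=y+p(y),\qquad p=s(\ln\vartheta_s)'.$$

In the strip $|{\rm Im}\,y|\leq\pi s/2$ we have $|\vartheta_s-1|\leq1/2$. Therefore
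\begin{equation}\label{fourier}
\ln\vartheta_s(y)=\sum_kf_ke^{2\pi iky},\quad|f_k|\leq e^{-\pi^2s|k|},\qquad|p|,|p'|,|p''|\leq\eta:=e^{-s}.
\end{equation}
The effect of the walls is $\psi_v=\mu_\infty-\mu_v$. Since $s\mu_v'$ and $s\mu_\infty'$ are variances, Lemma~\ref{trunc} gives
$$\psi_v'\geq0,\qquad0\leq\mu_v'\leq1+\eta.$$
Below, all these functions act on vectors coordinatewise.

\smallskip
\textit{Step 2: three coupled diffusions.} We drive several Langevin equations by the same noise, as is often done for gradient fields \cite{FS}. Let $\xi(\tau)$, $\tau\in\R$, be the stationary solution of $d\xi=-\xi\,d\tau+\sqrt{2sP}\,d{\sf B}$, where $\sf B$ is a Brownian motion in $\R^V$. Put $(\T f)(\tau)=\int_0^\infty e^{-x}Pf(\tau-x)\,dx$. For $\phi$ equal to $\mu=(\mu_v)$, to $\mu_\infty$ or to the identity, consider the equation
\begin{equation}\label{fix}
y=b+\xi+\T\phi(y).
\end{equation}
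Its right hand side acts on stationary nonanticipating functionals of $\xi$. In the norm $\max_v\E|y_v(0)|$ it is a contraction with constant $(1-\gamma)(1+\eta)\leq1-\gamma/2$. The fixed point is the stationary solution of
$$dy=-sP\nabla U(y)\,d\tau+\sqrt{2sP}\,d{\sf B},\qquad\nabla U(y)=\frac{P^{-1}(y-b)-\phi(y)}s.$$
So at a fixed time it has density proportional to $e^{-U}$, and $\nabla^2U\succeq\frac\gamma{2s}I$.

For $\phi=\mu$ this is the density of the vector $y$ from Step~1. For the identity it is Gaussian with mean $(I-P)^{-1}b$ and covariance $\Gamma$. For $\phi=\mu_\infty$ it is proportional to this Gaussian density times $\prod_v\vartheta_s(y_v)$.

Now replace $b$ by $b+\gamma t\one$. The increment $x$ of the solution satisfies $x=\gamma t\one+\T[\phi(y+x)-\phi(y)]$. Since $\phi''$ is bounded, this is a $C^1$ contraction on bounded continuous paths. Hence the solution is pathwise differentiable in $t$, and its derivative $u$ satisfies
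\begin{equation}\label{der}
u=\gamma\one+\T[\phi'(y)u],\qquad\gamma\leq u_v\leq2.
\end{equation}

From now on, $y,u$ denote the solution and its derivative at $t=0$ for $\phi=\mu$. Put $\bar\psi=\E\psi(y)$ and $b^0=b-P\bar\psi$. Let $y^0,u^0$ be the solution and its derivative for $\phi=\mu_\infty$, with the fixed vector $b^0$ in place of $b$. Let $\zeta$ be the Gaussian solution, for the identity and $b^0$. The passage to $b^0$ absorbs the mean force of the walls, and this is what allows us to treat arbitrary fields.

We have $\E\sigma=\E y+\E p(y)-\E\psi(y)$ and $\E y=P\,\E\sigma+b$, so that
$$(I-P)\E\sigma=b+\E p(y)-\E\psi(y).$$
The derivative of $\E\sigma$ in $t$ is $\one-r$. Differentiating, we obtain
\begin{equation}\label{r}
r=(I-P)^{-1}\big(\E[\psi'(y)u]-\E[p'(y)u]\big).
\end{equation}
Put $\omega=\E\psi'(y)$ and $W=(I-P)^{-1}\omega$. By (\ref{der}), the first term of (\ref{r}) is at least $\gamma W$. We shall bound $W$ from below and show that the second term is much smaller.

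\smallskip
\textit{Step 3: removing the walls.} By the last inequality of Lemma~\ref{convex},
$$a:=\E|\psi(y)-\bar\psi|\leq C\sqrt s\,\omega.$$
Subtracting the equations (\ref{fix}), and likewise (\ref{der}), gives
\begin{align*}
y-y^0&=\T\big[\mu_\infty(y)-\mu_\infty(y^0)-(\psi(y)-\bar\psi)\big],\\
u-u^0&=\T\big[\mu_\infty'(y)(u-u^0)+(p'(y)-p'(y^0))u^0-\psi'(y)u\big].
\end{align*}
By stationarity, the vectors $D=\E|y-y^0|$ and $D'=\E|u-u^0|$ satisfy
$$D\leq(1+\eta)PD+Pa,\qquad D'\leq(1+\eta)PD'+2P(\eta D+\omega).$$
Let $\G=\sum_{j\geq0}(1+\eta)^jP^j$, so that $I\leq\G$ and $\G P\leq\G$. Then $D\leq C\sqrt s\,\G\omega$ and $D'\leq C\G^2\omega$. Consequently
\begin{equation}\label{compare}
\big|\E[p'(y)u]-\E[p'(y^0)u^0]\big|\leq\eta(2D+D')\leq C\eta\sqrt s\,\G^2\omega.
\end{equation}
Next we split the series $\G^3=\sum_j\binom{j+2}2(1+\eta)^jP^j$ at $j=s^2$. Since $0\leq\omega_v\leq2$, this gives
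\begin{equation}\label{kernel}
\G\omega\leq\G^3\omega\leq Cs^4W+Ce^{-\gamma s^2/4}\one.
\end{equation}

\textit{Step 4: the effect of the walls is not too small.} Iterating $y^0-\zeta=\T[y^0-\zeta+p(y^0)]$ shows that $|y_v^0-\zeta_v|\leq\eta/\gamma$. The number $\mu_v(y_v)=y_v+p(y_v)-\psi_v(y_v)$ lies in $[1,m]$, and $\eta+\eta/\gamma\leq1/2$. Hence
$$\Big(\Big|\zeta_v-\bar\psi_v-\frac{m+1}2\Big|-\frac m2\Big)_+\leq|y_v-y_v^0|+|\psi_v(y_v)-\bar\psi_v|.$$
The expectation of the right hand side is at most $C\sqrt s(\G\omega)_v$.

On the left we have an even convex function of a Gaussian variable, so centring that variable can only decrease the expectation. By (\ref{energy}), its variance is $\Gamma_{vv}\geq(1-\theta)g/(2\beta)\geq1$. With $X$ standard normal, the expectation is thus at least
$$\mathbb P\Big(X\geq\frac m{2\sqrt{\Gamma_{vv}}}+1\Big)\geq c\exp\Big(-\frac{(1+\theta)m^2}{8\Gamma_{vv}}\Big)\geq ce^{-(1+3\theta)A}.$$
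As $A\leq Cs$, the last term of (\ref{kernel}) is negligible in comparison. We conclude that
\begin{equation}\label{W}
W_v\geq c\,s^{-9/2}e^{-(1+3\theta)A}.
\end{equation}

\textit{Step 5: the effect of the integers is small.} We claim that
\begin{equation}\label{charge}
\big|\E[p'(y_v^0)u_v^0]\big|\leq e^{-(1-\theta)B}.
\end{equation}
The proof is a Mayer expansion in the spirit of \cite{GM,BK}. Let $X$ now be a centred Gaussian vector with covariance $\Gamma$, and put
$$F_\lambda(\varphi)=\ln\E\prod_{v'}\vartheta_s(\varphi_{v'}+X_{v'})^\lambda,\qquad H(\lambda)=\sum_{v'}\partial_{v'}\partial_vF_\lambda(\varphi),$$
where the derivatives are taken at $\varphi=(I-P)^{-1}b^0$. By Step~2, $\E p(y_v^0)=s\,\partial_vF_1(\varphi)$. Adding $\gamma t\one$ to $b^0$ adds $t\one$ to $\varphi$. So the expectation in (\ref{charge}) equals $sH(1)$.

By (\ref{fourier}), the $N$th Taylor coefficient of $H$ at zero is
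$$-\frac{4\pi^2}{N!}\sum_{\substack{k_1,\dots,k_N\neq0\\v_1,\dots,v_N}}\Big(\sum_jk_j\Big)\Big(\sum_{j:v_j=v}k_j\Big)\prod_jf_{k_j}e^{2\pi ik_j\varphi_{v_j}}\cdot{\rm cum}\big(e^{2\pi ik_jX_{v_j}}\big)_{j\leq N}.$$
Only terms with $\sum_jk_j\neq0$ contribute. Apply Lemma~\ref{tree} to the cumulant, with $a_{jl}=4\pi^2k_jk_l\Gamma_{v_jv_l}$. For $w\in(0,1)$, split $T$ into components by keeping the edges with $x_e>w$. To a component $S$ assign the vector $q_S=\sum_{j\in S}k_j\one_{\{v_j\}}$. For every $w$, some $q_S$ has nonzero sum. Hence, by (\ref{energy}),
$$\frac12\sum_{j,l}x_{jl}a_{jl}=2\pi^2\int_0^1\sum_Sq_S^T\Gamma q_S\,dw\geq(1-\theta)B.$$

One of the vertices $v_j$ is fixed at $v$, and we sum over the others along the tree. If $d_j$ denotes the degree of $j$ in $T$, the coefficient is at most
$$e^{-(1-\theta)B}\,\frac{4\pi^2}{N!}\Big(\frac{4\pi^2s}\gamma\Big)^{N-1}\sum_T\sum_k\Big(\sum_j|k_j|\Big)^2\prod_j|k_j|^{d_j}e^{-\pi^2s|k_j|}$$
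in absolute value. For $N\geq2$ we use $(\sum|k_j|)^2\leq e^{\sum|k_j|}$ and $|k|^d\leq(d-1)!\,e^{2|k|}$. Cayley's formula for trees with given degrees yields $\sum_T\prod_j(d_j-1)!\leq4^NN!$. So the coefficient is at most $e^{-(1-\theta)B}(Cse^{-\pi^2s})^N$, and this clearly holds for $N=1$ too.

The function $H$ is real analytic on $\R$, vanishes at zero, and its Taylor series has radius greater than one. Thus $H(1)$ is the sum of the series, and (\ref{charge}) follows.

\smallskip
\textit{Step 6: conclusion.} We insert (\ref{compare}), (\ref{kernel}) and (\ref{charge}) into (\ref{r}) and use $(I-P)^{-1}\leq\G$. This gives
$$r_v\geq(\gamma-C\eta s^{9/2})W_v-Ce^{-\gamma s^2/4}-\gamma^{-1}e^{-(1-\theta)B}.$$
By (\ref{AB}) and (\ref{W}), the right hand side is at least $\gamma W_v/2$ for large $s$. Another use of (\ref{W}) proves the lemma. \hfill$\Box$
\end{proof}

Now we finish the proof of Theorem~\ref{general}. By the FKG inequality, all covariances under $\tilde\nu$ are nonnegative. So Lemma~\ref{key} gives $\Cov_{\tilde\nu}\sigma\preceq\frac{1-\delta}\alpha I$ for every field.

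Take $\sigma\sim\nu$ and $Y=\alpha\sigma+\sqrt\alpha X$, where $X$ is an independent standard Gaussian vector. Given $Y$, the law of $\sigma$ is $\tilde\nu$ with the field $h+Y$. The negative logarithm of the density of $Y$ has Hessian $\alpha^{-1}I-\Cov(\sigma\mid Y)\succeq(\delta/\alpha)I$. By Lemma~\ref{two},
$$\Ent_\nu f\leq\delta^{-1}\E\Ent(f\mid Y).$$
Conditionally on $Y$, apply Lemma~\ref{two} again to the vector $y/s$ from Step~1, with $a=2s$ and $\lambda=\gamma s/2$. Given $Y$ and $y$, the law of $\sigma$ is a product. Hence
$$\Ent_\nu f\leq\frac{1+4/\gamma}\delta\sum_v\E\Ent(f\mid Y,y,\sigma_{-v})\leq\frac{1+4/\gamma}\delta\sum_v\E\Ent(f\mid\sigma_{-v}),$$
where the last step is Jensen's inequality. For large $s$ this constant is at most $K$. Finally, $\alpha^2\Cov_\nu\sigma\preceq\Cov Y\preceq(\alpha/\delta)I$ by Lemma~\ref{convex}. \hfill$\Box$

\subsection{A free energy barrier above the threshold}

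In this subsection the field is a constant $h$, and $I_v=\{1,\dots,m\}$. Let $R=I-L/(2\Delta)$ and $\theta=\varepsilon/10$. We call a connected $\Delta$-regular graph \textit{$(g,r)$-transient} if
\begin{itemize}
\item[(i)] $(2\Delta)^{-1}\sum_{j<r}(R^j)_{vv}\leq g$ for all but at most $\sqrt n$ \textit{exceptional} vertices;
\item[(ii)] $(R^rL^+)_{vv}\leq\theta g/2$ for all vertices.
\end{itemize}
Put
$$s_0=\frac m{4\pi(1+\varepsilon)},\quad\rho=e^{-2\pi^2s_0},\quad z=\frac{\rho^{1+\theta}}{2\Delta^r},\quad\lambda_*=\rho^{4/5},\quad t=\Big\lfloor\frac m2\Big\rfloor+\frac12.$$
For fixed $\varepsilon,\Delta,r$ and $m\to\infty$ we have
\begin{equation}\label{small}
m\rho^{6/5}=o(z),\qquad me^{-\pi m/2}=o(z).
\end{equation}
Let $\Pi$ be the spectral projection of $L$ onto the eigenvalues in $[0,\lambda_*]$. The next lemma says that the slowly varying part of $\sigma$ avoids the half-integer $t$.

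\begin{Lemma}\label{barrier}
Let $m\geq m_3(\varepsilon,\Delta,g,r)$ and $\beta\geq(1+\varepsilon)2\pi g/m$. On every sufficiently large $(g,r)$-transient graph, the event
$$\mathcal B=\big\{|\bar\sigma-t|\leq1/2,\ \ \beta\lambda_*|\Pi(\sigma-t\one)|^2\leq zn\big\}$$
satisfies $\nu(\mathcal B)\leq2e^{-zn}$ for all $h\in\R$. For $h=0$, moreover,
$$\nu(\mathcal B)\leq2e^{-zn}\min\{\nu(\bar\sigma<t),\nu(\bar\sigma>t)\}.$$
\end{Lemma}

\begin{proof}
Let $\Sigma=(2\beta)^{-1}(L+\lambda_*\Pi)^{-1}$ and $\ell=\lfloor m/2\rfloor-1$. Define
$$\Theta(x)=\sum_{\sigma\in\Z^V}e^{-(\sigma-x\one)^T\Sigma^{-1}(\sigma-x\one)/2},\qquad Z_\ell=\sum_{\sigma\in\{-\ell,\dots,\ell\}^V}e^{-\beta\sigma^TL\sigma}.$$
Our goal is the inequality
\begin{equation}\label{goal}
\Theta(t)=\Theta(1/2)\leq e^{-2zn}Z_\ell.
\end{equation}
Write $\Sigma=(I-R^r)\Sigma+R^r\Sigma$. Since $R\succeq0$ and $1/(2\beta)\leq s_0/g$, we get $\Sigma\preceq\Sigma_1+\Sigma_2$, where
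$$\Sigma_1=\frac{s_0}{2\Delta g}\sum_{j<r}R^j,\qquad\Sigma_2=\frac{s_0}gR^r(L+\lambda_*\Pi)^{-1}.$$
The entries of $\Sigma_1$ vanish at distance $r$ or more, and its diagonal is at most $s_0$ at nonexceptional vertices. The norm of $\Sigma_2$ is at most $s_0/(g\lambda_*)$. For large $n$, its diagonal is at most $(s_0/g)(\theta g/2+1/(\lambda_*n))\leq\theta s_0$.

First we compare $\Theta(1/2)$ with $\Theta(0)$. Choose a set $S$ of at least $n/(2\Delta^r)$ nonexceptional vertices at mutual distances at least $r$. We use Lemma~\ref{mono} twice. Sending the diagonal entries of $\Sigma$ outside $S$ to infinity restricts $q$ to $\Z^S$. Then we replace $\Sigma_{SS}$ by the larger matrix $s_0I+(\Sigma_2)_{SS}$. With $X$ centred Gaussian of covariance $\Sigma_2$, this gives
$$\frac{\Theta(1/2)}{\Theta(0)}=\Phi_\Sigma(\one/2)\leq\frac{\E\prod_{v\in S}\vartheta_{s_0}(X_v+1/2)}{\E\prod_{v\in S}\vartheta_{s_0}(X_v)}=e^{O(\rho^2|S|)}\,\frac{\E e^{-F}}{\E e^F},$$
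where $F=2\rho\sum_{v\in S}\cos2\pi X_v$.

We have $\E F\geq2\rho^{1+\theta}|S|$. Jensen's inequality gives $\E e^F\geq e^{\E F}$, and Gaussian concentration for Lipschitz functions gives
$$\ln\E e^{-F}\leq-\E F+\tfrac12\|\Sigma_2\|(4\pi\rho)^2|S|=-\E F+O(m\rho^{6/5}|S|).$$
By (\ref{small}), we obtain $\Theta(1/2)\leq e^{-3zn}\Theta(0)$ for large $m$.

Next we compare $\Theta(0)$ with $Z_\ell$. Let $\sigma\in\Z^V$ have the law $e^{-\sigma^T\Sigma^{-1}\sigma/2}/\Theta(0)$. Let $\sigma'_v$ be the point of $[-\ell,\ell]$ nearest to $\sigma_v$. This truncation does not increase $\sigma^TL\sigma$. Writing $\sf H$ for Shannon entropy, we get from the Gibbs variational principle and subadditivity that
$$\ln Z_\ell\geq{\sf H}(\sigma')-\beta\E\,\sigma'^TL\sigma'\geq\ln\Theta(0)-\sum_v{\sf H}(\sigma_v-\sigma_v').$$
Moreover, $\E e^{x\cdot\sigma}=e^{x^T\Sigma x/2}\Phi_\Sigma(\Sigma x)\leq e^{x^T\Sigma x/2}$. At a nonexceptional vertex we have $\Sigma_{vv}\leq m/(4\pi)$. So for $k\neq0$,
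$$p_k:=\mathbb P(\sigma_v-\sigma_v'=k)\leq e^{-2\pi(\ell+|k|)^2/m}=O(e^{-\pi m/2-|k|}).$$
Hence ${\sf H}(\sigma_v-\sigma_v')\leq\sum_{k\neq0}p_k(1-\ln p_k)=O(me^{-\pi m/2})$, which is $o(z)$. At exceptional vertices $\Sigma_{vv}$, and with it the entropy, is bounded uniformly in $n$. Thus $Z_\ell\geq e^{-zn}\Theta(0)$ for large $n$, and (\ref{goal}) follows.

By (\ref{goal}), the total weight of $\mathcal B$ satisfies
$$Z\nu(\mathcal B)\leq e^{htn+|h|n/2}e^{zn}\Theta(t)\leq e^{htn+|h|n/2}e^{-zn}Z_\ell.$$
The two cubes of radius $\ell$ centred at $(t\pm\frac12)\one$ lie in $\{1,\dots,m\}^V$. Each is symmetric about its centre. So at zero field each of the events $\bar\sigma\leq t-\frac12$ and $\bar\sigma\geq t+\frac12$ has weight at least $Z_\ell/2$. This proves the second claim. It also gives $Z\geq e^{htn+|h|n/2}Z_\ell/2$ for every $h$, which proves the first. \hfill$\Box$
\end{proof}

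\subsection{Graphs of bounded degree: proof of Theorem~\ref{main}}

We first check that no graph is essentially worse than the tree.

\begin{Lemma}\label{green}
For $\Delta\geq3$,
$$g(G,\kappa)\geq\min\Big\{\min_v\big((L+\kappa\Delta I)^{-1}\big)_{vv},\ \frac2{(1+\kappa)\Delta}\Big\}\geq\frac{g_\Delta}{1+6\kappa}.$$
\end{Lemma}
\begin{proof}
Let $Q=L+\kappa\Delta I$. For every $f\neq0$ we have $q^TQ^{-1}q\geq(q\cdot f)^2/(f^TQf)$. We may assume that $\sum_vq_v>0$. If the positive entries of $q$ sum to one, then $q$ is a coordinate vector. Otherwise they sum to some $k\geq2$, and the indicator $f$ of their positions gives $q^TQ^{-1}q\geq k/((1+\kappa)\Delta)$. This proves the first inequality.

For the second, take $f_{v'}=(\Delta-1)^{-{\rm dist}(v,v')}$. At most $\Delta(\Delta-1)^j$ edges join the spheres of radii $j$ and $j+1$ around $v$. Summing geometric series gives $f^TLf\leq1/g_\Delta$ and $|f|^2\leq3$. It remains to use $\Delta g_\Delta\leq2$. \hfill$\Box$
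\end{proof}

For part (a), take $\kappa=\varepsilon/12$. Lemma~\ref{green} gives $\beta m\leq(1-\varepsilon/2)2\pi g(G,\kappa)$, and we also have $\beta\Delta\leq4\pi/m$. So Theorem~\ref{general} applies with $\varepsilon/2$ once $m\geq m_0(\varepsilon)$. We conclude by Lemma~\ref{mix}(a) with $H=nm(m+\|h\|_\infty)$.

For part (b), recall that with probability tending to one the second smallest eigenvalue of $L$ exceeds a constant $\lambda_\Delta>0$ \cite{Fr}. Then (ii) holds with $g=g_\Delta$ and some $r=r(\varepsilon,\Delta)$. The expected number of cycles of bounded length is bounded. So with probability tending to one, all but $\sqrt n$ balls of radius $r$ are trees, which gives (i).

For large $m$ we have $\lambda_*<\lambda_\Delta$, and hence $|\Pi(\sigma-t\one)|^2=n(\bar\sigma-t)^2$. Therefore $\mathcal B$ contains the event $|\bar\sigma-t|\leq m/n$ when $n$ is large. Lemmas~\ref{barrier} and~\ref{mix}(b) give $t_{mix}\geq e^{zn}/8$. \hfill$\Box$

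\subsection{The lattice: proof of Theorem~\ref{lattice}}

Here $G$ is the torus, $n=N^d$ and $\Delta=2d$.

(a) The number $2d{\sf G}_d$ is the expected number of visits of simple random walk to its starting point. It is less than $1.52$ for all $d\geq3$, so ${\sf G}_d<2/\Delta$. The diagonal of $(L+\kappa\Delta I)^{-1}$ tends to ${\sf G}_d$ as $N\to\infty$ and then $\kappa\to0$. By Lemma~\ref{green}, we have $g(G,\kappa)\geq(1-\varepsilon/2){\sf G}_d$ for a fixed small $\kappa$ and all large $N$. Theorem~\ref{general} and Lemma~\ref{mix}(a) now give the mixing bound.

Theorem~\ref{general} also bounds the second derivative of $n^{-1}\ln Z$ in the constant field, uniformly in $N$ and $h$. So the limiting pressure is differentiable. The mean spin of any translation invariant Gibbs measure is a subgradient of the pressure. Hence the minimal and maximal Gibbs measures have the same mean. They are stochastically ordered, so they coincide, and the Gibbs measure is unique.

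(b) The eigenvalues of $L$ are $2\sum_i(1-\cos k_i)$ with $k\in\frac{2\pi}N(\Z/N\Z)^d$. Counting them gives
\begin{equation}\label{modes}
\sum_{0<\lambda\leq x}\lambda^{-1}\leq C_d\,n\sqrt x\qquad(0<x\leq1).
\end{equation}
Thus $(R^rL^+)_{vv}\leq C_d\sqrt x+x^{-1}(1-x/(2\Delta))^r$, and (ii) holds with $g={\sf G}_d$ and some $r=r(\varepsilon,d)$. Condition (i) holds for $N>2r$. So Lemma~\ref{barrier} applies.

Let $\Pi'$ be the projection onto the eigenvalues in $(0,\lambda_*]$, so that
$$|\Pi(\sigma-t\one)|^2=n(\bar\sigma-t)^2+|\Pi'\sigma|^2.$$
Let $w$ be half the smallest positive eigenvalue; it has order $N^{-2}$. Let $X$ be an independent standard Gaussian vector. For even $N$, Lemma~\ref{GD} and (\ref{modes}) give
$$\E_\nu e^{w\beta|\Pi'\sigma|^2}=\E\,e^{\sqrt{2w\beta}\,X\cdot\Pi'\sigma}\leq\prod_{0<\lambda\leq\lambda_*}(1-w/\lambda)^{-1/2}\leq e^{C_dwn\sqrt{\lambda_*}}.$$
By (\ref{small}), $\lambda_*^{3/2}=o(z)$. So for large $m$, Markov's inequality shows that the event $\beta\lambda_*|\Pi'\sigma|^2>zn/2$ has probability at most $e^{-wzn/(4\lambda_*)}$. Put $a=\min\{1/2,\sqrt{z/(2\beta\lambda_*)}\}$. Together with Lemma~\ref{barrier}, we obtain
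\begin{equation}\label{gap}
\nu(|\bar\sigma-t|\leq a)\leq e^{-cN^{d-2}}
\end{equation}
for large even $N$, with $c>0$ independent of $N$ and $h$.

Choose $h_N$ so that $\E_\nu\bar\sigma=t$. For even $m$, symmetry gives $h_N=0$. In general the $h_N$ are bounded, because as $h\to\pm\infty$ each spin concentrates at an end of the range, uniformly in its neighbours. By (\ref{gap}), both $\E(\bar\sigma-t)_+$ and $\E(\bar\sigma-t)_-$ are at least $a/4$. So the events $\bar\sigma>t$ and $\bar\sigma<t$ each have probability at least $a/(4m)$. Lemma~\ref{mix}(b) gives the lower bound on $t_{mix}$.

Finally, let $h_N\to h$ along a subsequence, and suppose that the Gibbs measure at $h$ is unique. Then it is the local limit of the torus measures, it is ergodic, and its mean is $t$. So the average $\bar\sigma_\Lambda$ over a large fixed box satisfies $\E_\nu(\bar\sigma_\Lambda-t)^2<a^2/4$ for large $N$ in the subsequence. Since $\bar\sigma$ is the average of the translates of $\bar\sigma_\Lambda$, convexity gives $\E_\nu(\bar\sigma-t)^2<a^2/4$. This contradicts (\ref{gap}). \hfill$\Box$

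\medskip\noindent
\textbf{Remark} The thresholds are sharp to first order as $m\to\infty$. We do not determine them for a fixed $m$, and we have not made $m_0$ explicit. The proofs also rely on the interaction being quadratic. Finding the threshold for $|x-y|$ and for other convex interactions remains open.

\section{Consequences for simulation}

The quadratic interaction is submodular, so monotone coupling from the past produces exact samples from $\nu$ \cite{AIM}. Let $T_*$ be its coalescence time. By \cite{PW},
$$t_{mix}/4\leq\E T_*\leq C\,t_{mix}\,(1+\ln(nm))$$
for an absolute constant $C$. Hence this sampler has the same threshold as the Glauber dynamics.

\begin{col}
Fix $m,\Delta,\beta$, and let $h=0$. Under the assumptions of Theorem~\ref{main}(a), monotone perfect simulation takes $O(n\ln^2n)$ updates in expectation on every graph, for any set of observed attributes. Under those of Theorem~\ref{main}(b), it takes exponentially many updates in expectation on almost all $\Delta$-regular graphs.
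\end{col}

To give a sense of scale, the AddHealth network studied in \cite{AIM} has $m=6$ and $\Delta=36$. The bound proved there is $\beta<0.00046$, whereas the simulations reported there are still fast at $\beta=0.04$. For these parameters $2\pi g_\Delta/m\approx0.03$. This comparison is only an illustration, since our theorems do not certify a value of $m$ as small as six.

\end{document}
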